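# Metric Inequalities with Bounded Coefficients for Multicast Commodities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bienstock and Bley showed that a capacity vector allows a fractional routing of multicast commodities on Steiner trees if and only if it satisfies all metric inequalities. This paper asks how much is lost when only metrics with bounded coefficients are used. These include the metrics induced by cuts and graph-partitions.

In the first part we construct, for all $N$ and $L$, an instance with $N$ commodities in which every metric inequality with integer coefficients at most $L$ holds. Yet its capacities must be multiplied by $\Omega(N^{1/3})$ before a fractional routing exists, with a constant independent of $L$. So no coefficient bound that depends only on $N$ recovers the factor $O(\log N)$ that cuts give for unicast commodities. The demands in this instance differ widely.

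In the second part we show that such differences are necessary. For arbitrary capacities and terminal sets, cuts alone give a factor $O(\log 2D)$, where $D$ is the total demand divided by the smallest demand. This dependence on $D$ is best possible.

**Keywords:** Capacitated Network Design, Steiner Tree Packing, Metric Inequalities

**Mathematics Subject Classification:** 90B10, 90C27, 90C57

## 1 Introduction

In this paper we study which inequalities are needed to decide whether a network can carry multicast traffic. A multicast commodity is a set of terminals together with a demand, which must be reserved on a tree connecting these terminals.

Bienstock and Bley [BB00, Theorem 6.3] characterized the capacities that allow a fractional routing by metric inequalities, one for each assignment of lengths to the edges. Since separation is hard, they work with the lengths induced by cuts and graph-partitions, and they suggest deriving further inequalities from small shrunken problems. The metrics obtained in these ways have coefficients bounded independently of the size of the network. We investigate how much of the characterization survives under such a restriction.

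For $N$ unicast commodities, cuts determine the required capacity within a factor $O(\log N)$ [LLR95, AR98]. For multicast commodities, Klein, Plotkin, Rao and Tardos [KPRT97] gave polylogarithmic bounds. Tree embeddings give a factor logarithmic in the number of nodes or terminals, see [GNR10] and the argument of Bryant and Tupper in [JS23, Theorem 3.17]. In terms of $N$ alone we know of no bound better than $O(N)$. Braverman and He [BH25] point out the same exponential gap for the advantage of network coding over Steiner tree packing.

The closest negative result we know is due to Chen and Tan [CT24]. For unicast traffic between six terminals, they show that contractions of bounded size cannot preserve routability within $1+\varepsilon$, for some fixed $\varepsilon>0$.

In the first part of the paper we consider coefficients up to $L$. A short argument on diamond graphs shows a loss of $\Omega(N/\log 2L)$. This leaves open whether larger coefficients, such as $2^N$, give a constant factor. Our main result, Theorem 4.1, is that the loss is $\Omega(N^{1/3})$ for every $L$. The instances have widely differing demands, and we do not know whether the exponent is optimal. The result concerns inequalities in the capacity variables only. It does not affect the formulations with tree variables in [BB00].

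In the second part we show that cuts lose only $O(\log 2D)$, where $D$ is the total demand divided by the smallest demand. This holds for any number of terminals and for arbitrary real capacities. For equal demands it gives $O(\log 2N)$, which settles that case of the question of Braverman and He.

## 2 The Problem

An instance consists of a connected graph $G=(V,E)$, terminal sets $T^1,\dots,T^N\subseteq V$ with at least two nodes each, and demands $d^1,\dots,d^N>0$. For lengths $l\in\mathbb R_+^E$, let $\pi^k(l)$ be the minimum length of a Steiner tree for $T^k$.

**Definition 2.1** *A **fractional packing** distributes each demand $d^k$ over Steiner trees for $T^k$. For capacities $y\in\mathbb R^E_+$, the **congestion** $\alpha(y)$ is the least $\alpha$ such that some fractional packing puts load at most $\alpha y_e$ on every edge $e$.*

By linear programming duality [BB00, Theorem 6.3], $\alpha(y)\le\alpha$ if and only if $\alpha y$ satisfies the **metric inequality**

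$$\sum_k d^k\pi^k(l)\le l\cdot y \tag{1}$$

for every $l\in\mathbb R_+^E$.

**Definition 2.2** *Let $L\ge1$ be an integer. Inequality (1) is **$L$-bounded** if all $l_e$ lie in $\{0\}\cup[1,L]$. We denote by $\operatorname{gap}(N,L)$ the supremum of $\alpha(y)$ over all instances with $N$ commodities and all $y$ that satisfy every $L$-bounded inequality.*

The metric inequalities induced by cuts and graph-partitions are 1-bounded. They imply the **cut condition**

$$y(\delta(W))\ge \sum\{d^k\mid \emptyset\ne T^k\cap W\ne T^k\}\qquad\text{for all }W\subseteq V. \tag{2}$$

Under (2), each vector $y/d^k$ is feasible for the undirected cut relaxation of the Steiner tree problem for $T^k$. That relaxation has integrality gap at most 2 [GB93]. Hence $\operatorname{gap}(N,L)\le 2N$.

Our examples are complete graphs in which many edges have capacity zero. For $L$-bounded lengths on a complete graph, the shortest path distance $\sigma$ also takes its values in $\{0\}\cup[1,L]$.

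## 3 Basic Results

Let $\kappa:=1+\frac12\log_2L$. Define $\varphi(0):=0$ and

$$\varphi(a):=a+\frac a2\log_2\frac La\qquad(0<a\le L).$$

This function is concave and increasing on $[0,L]$, and $a\le\varphi(a)\le\kappa a$ on $\{0\}\cup[1,L]$.

**Lemma 3.1** *If $a,b,c\in[0,L]$ and $c\le a+b$, then $\min\{a,b\}\le\varphi(a)+\varphi(b)-\varphi(c)$.*

**Proof.** We may assume $a\ge b>0$ and $c=\min\{L,a+b\}$. If $a+b\le L$, the right hand side is $\frac{a+b}2\,h\big(\frac b{a+b}\big)$, where $h$ is the binary entropy. The claim follows from $h(t)\ge2t$ on $[0,\frac12]$.

Otherwise $L-a<b\le a$, and we must show $\varphi(a)+\varphi(b)-b\ge L$. By concavity in $b$ it suffices to check $b=L-a$, which was just done, and $b=a$. In the latter case the expression is $a+a\log_2(L/a)$. It is concave in $a$ and equals $L$ at $a=L/2$ and at $a=L$. □

We first apply this to the diamond graphs, which are a standard example for tree embeddings [GNRS04].

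**Proposition 3.2** *We have $\operatorname{gap}(N,L)\ge N/(8\kappa)$. The bound holds for an instance whose total demand is $2^N-1$ times its smallest demand.*

**Proof.** Let $(V_0,E_0)$ be a single edge. Obtain $(V_j,E_j)$ by replacing every edge of $E_{j-1}$ with two paths of two edges each. In the complete graph on $V_N$, give capacity 1 to $E_N$ and capacity 0 to all other edges. Let $T^j:=V_j$ and $d^j:=2^{N-j}/(2\kappa)$.

Let $l$ be $L$-bounded with distance $\sigma$, and put $\Phi_j:=2^{N-j}\sum_{uv\in E_j}\varphi(\sigma(u,v))$. Let $B_0$ be the distance between the two nodes of $V_0$. Let $B_j$ be the total cost of joining each node of $V_j\setminus V_{j-1}$ to the nearer of its two neighbours in $(V_j,E_j)$.

Then $\pi^j(l)\le B_0+\dots+B_j$ and $2^NB_0\le\Phi_0$. Lemma 3.1 gives $2^{N-j}B_j\le\Phi_j-\Phi_{j-1}$. Therefore

$$\sum_j2^{N-j}\pi^j(l)\le2\Phi_N\le2\kappa\; l\cdot y,$$

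which is (1).

Now let $w$ be 1 on $E_N$ and $2^N$ elsewhere, so that $w\cdot y=4^N$. The set $V_j$ has at least $4^j/2$ nodes, at mutual distance at least $2^{N-j}$. Hence $\pi^j(w)\ge4^j2^{N-j}/4$, and $d^j\pi^j(w)\ge4^N/(8\kappa)$ for each $j$. □

Thus $\operatorname{gap}(N,L)=\Theta(N)$ for fixed $L$. To remove the dependence on $L$ we use two dimensions. The next lemma says that if each midpoint is close to one end of its segment, then some long segment is about as cheap as a short one.

For an even integer $q\ge2$, let $Q:=\{u\in\mathbb Z^2\mid\|u\|_\infty=q\}$. Then $|Q|=8q$, and $Q$ generates $\mathbb Z^2$. We write $e_1,e_2$ for the unit vectors.

**Lemma 3.3** *Let $\sigma$ be a pseudometric on $\mathbb Z^2$. Suppose that $\min\{\sigma(c,c-u),\sigma(c,c+u)\}\le\beta$ for all $u\in Q$ and all $c\in\{0,\pm e_1,\pm e_2\}$. Then*

$$\min_{u\in Q}\sigma(-u,u)\le\sigma(-e_1,e_1)+\sigma(-e_2,e_2)+4\beta .$$

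**Proof.** Consider the vectors of $Q$ with two even coordinates, in cyclic order. From each pair $\pm v$ select one vector within distance $\beta$ of 0. There are consecutive vectors $v,v'$ such that $v$ is selected and $v'$ is not. So $-v'$ is selected.

Put $u:=(v+v')/2\in Q$ and $e:=(v'-v)/2\in\{\pm e_1,\pm e_2\}$. The points $-e\pm u$ are $v$ and $-v'$, so $\sigma(-e,0)\le2\beta$. The points $e\pm u$ are $v'$ and $-v$. One of them, say $v''$, is within $\beta$ of $e$, and $-v''$ is selected. The path $v'',e,-e,0,-v''$ has length at most $\sigma(e,-e)+4\beta$. □

## 4 A Lower Bound for All Coefficient Sizes

The following theorem is the main result of the paper.

**Theorem 4.1** *For all $N,L\ge1$ there are an instance with $N$ commodities on a complete graph, integer capacities $y\ge0$, and positive integer lengths $w$ such that*

*(i) $y$ satisfies every $L$-bounded metric inequality, and*

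*(ii) $\sum_kd^k\pi^k(w)\ge\frac{N^{1/3}}{2112}\;w\cdot y>0$.*

*All commodities share a terminal, and the graph has at most $(2L)^{O(N^3)}$ nodes. In particular, $\operatorname{gap}(N,L)\ge N^{1/3}/2112$ for every $L$.*

The network consists of copies of a two-dimensional torus, called sheets. A sheet coincides with its parent outside some small squares, each of which contains one terminal. Under $w$, every terminal is far from the boundary of its square.

Under a bounded metric, Lemmas 3.1 and 3.3 provide a cheap direction in the parent sheet at most scales. Either the terminal can leave its square cheaply in that direction, or the child sheet is longer than the parent there. These excess lengths telescope over all $N$ commodities. The comparison of lengths across scales follows the idea of coarse differentiation, which Lee and Raghavendra [LR10] applied to unicast flows.

### 4.1 The Instance

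Let $q\ge2$ be a power of two with $N\le q^3\le8N$, and let $M:=40\lceil\kappa\rceil q^2$. Put $R_N:=1$, and for $j=N,\dots,1$ put

$$R_{j-1}:=2^MqR_j,\qquad \mathcal R_j:=\{2^iqR_j\mid0\le i<M\}.$$

Every $r\in\mathcal R_j$ is a multiple of $qR_j$, and $2r$ divides $R_{j-1}$. Let $\Lambda:=qR_0$, $X:=(\mathbb Z/\Lambda\mathbb Z)^2$ and $A:=|X|$. Finally, let

$$H:=2^{N+2}NM\Lambda^4,\qquad\gamma_j:=H^{-j},\qquad b_j:=4q\gamma_j .$$

**Sheets.** The sheets form a rooted tree with levels $0,\dots,N$. Each sheet $s$ has a weight $\omega_s$, and the root has weight 1. A sheet $t$ of level $j-1$ has the following children:

- one *plain* child of weight $\omega_t/2$, and
- for each $r\in\mathcal R_j$ and $z\in X$, exactly $\omega_tr/(2MA\gamma_j)$ *marked* children of type $(r,z)$, each of weight $\gamma_j/r$.

The marked children with a given $r$ have total weight $\omega_t/(2M)$, spread evenly over $z$. So each level has total weight 1.

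Consider a sheet such that neither it nor any ancestor is a marked sheet of level $j$ or more. Its weight has the form $2^{-a}\gamma_i/r$ with $a\le N$, $i<j$ and $r\mid\Lambda$. Hence this weight is

$$\text{a positive integer multiple of }4NM\Lambda^3\gamma_j. \tag{3}$$

In particular, the numbers of children above are positive integers.

**Nodes.** Each sheet $s$ assigns to each $p\in X$ a node $s[p]$ with *position* $p$. The root creates $A$ new nodes, one of which we call $o$. A plain child uses the nodes of its parent.

A marked child $s$ of type $(r,z)$ has the *centres* $c\in z+2qr\mathbb Z^2$ in $X$. The *bubble* of $c$ is $c+[-qr/2,qr/2)^2$, and its *core* is $c+[-r,r)^2$. If $p$ lies in a bubble, then $s$ creates a new node $s[p]$. Otherwise $s[p]:=t[p]$, where $t$ is the parent. In addition, $s$ creates a *hub* with position $c$ for each centre $c$.

A marked sheet $s$ of level $j$ has $A/(2qr)^2$ hubs, so

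$$b_j\cdot(\text{number of hubs of }s)=\frac{A\omega_s}{qr}. \tag{4}$$

**Edges.** Let $c_u:=q$ for $u\in\{qe_1,qe_2\}$, and $c_u:=1$ for the other $u\in Q$.

- For each sheet $s$ of level $N$, each $p\in X$ and each $u\in Q$, add capacity $c_u\omega_s$ to the edge joining $s[p]$ and $s[p+u]$. These edges have $w$-length $q$.
- Join each hub of a level $j$ sheet $s$ to the nodes $s[p]$ of its core. These *spokes* have capacity $b_j/(2r)^2$ and $w$-length $r$.
- All other edges have capacity 0 and $w$-length $\Lambda$.

**Commodities.** The set $T^j$ consists of $o$ and all hubs of level $j$. Its demand is $d^j:=b_j/6$.

Multiplying capacities and demands by a common denominator makes them integral and affects neither (i) nor (ii).

Each level has at most $2^N\Lambda H^N$ sheets, and each sheet creates at most $2A$ nodes. Since $\log H=O(NM)$, we get $\log|V|=O(N^2M)=O(N^3\kappa)$.

### 4.2 The Violated Inequality

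**Proof of Theorem 4.1(ii).** The $w$-length of an edge is at least the $\ell_\infty$-distance in $X$ between the positions of its ends.

Consider a hub of a level $j$ sheet $s$ of type $(r,z)$. Let $U$ be the set of nodes that are created by $s$ or its descendants and whose position lies in the bubble of this hub. An edge of positive capacity that meets $U$ comes from $s$ or a descendant of $s$. If its other end also has a position in the bubble, then that end belongs to $U$.

So a path from the hub to $o$ has length at least $qr/2$ by the time it first leaves $U$. The sets $U$ of different hubs of level $j$ are disjoint, and an edge meets at most two of them. Each hub therefore contributes at least $qr/4$ to $\pi^j(w)$. The marked sheets of level $j$ have total weight $1/2$, so (4) gives $b_j\pi^j(w)\ge A/8$.

The sheet edges contribute at most $10q^2A$ to $w\cdot y$. By (4), the spokes contribute $NA/(2q)\le q^2A$. Hence

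$$\frac{\sum_jd^j\pi^j(w)}{w\cdot y}\ge\frac{N}{528\,q^2}\ge\frac{N^{1/3}}{2112}. \qquad\square$$

### 4.3 The Bounded Inequalities

Fix $L$-bounded lengths $l$ with distance $\sigma$. Write $\sigma_s(p,p'):=\sigma(s[p],s[p'])$. For $u\in Q$ and a positive integer $r$, put

$$P_s(u,r):=\frac1{Ar}\sum_{p\in X}\sigma_s(p,p+ru),\qquad P^j(u,r):=\sum_{s\text{ of level }j}\omega_sP_s(u,r).$$

By the triangle inequality, $P_s(u,r')\le P_s(u,r)$ whenever $r\mid r'$. Let $P(u):=P^N(u,1)$ and $Y:=A\sum_uc_uP(u)$. If $Y'$ denotes the contribution of the spokes to $l\cdot y$, then

$$Y+Y'\le l\cdot y. \tag{5}$$

Let $s$ be a marked sheet of level $j$, with type $(r,z)$ and parent $t$. For each $u\in Q$ fix a coordinate $i$ with $|u_i|=q$. The *band* of $(s,u)$ is the set of all $p$ with $p_i-z_i\in[-r,r)$ modulo $2qr$. The cores of $s$ form a fraction $1/q$ of the band.

For $p$ in the band, the points $p\pm ru$ lie in no bubble of $s$. Therefore the *excess*

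$$\xi_{s,u}(p):=\sum_{m=-r/R_j}^{r/R_j-1}\sigma_s\big(p+mR_ju,\;p+(m+1)R_ju\big)-\sigma_t(p-ru,p+ru)$$

is non-negative. Let $\bar\xi_{s,u}$ be its mean over the band, divided by $2r$.

**Lemma 4.2** *For every $u\in Q$,*

*(i) $\sum_s\omega_s\bar\xi_{s,u}\le P(u)$, where $s$ ranges over the marked sheets of all levels, and*

*(ii) $P^{j-1}(u,R_j)\le2P(u)$ for $j=1,\dots,N$.*

**Proof.** Choose $p$ uniformly in the band and $m$ uniformly in the range of the sum. Modulo $2qr$, the number $mR_ju_i$ is uniform on the multiples of $qR_j$. Also, $p_i$ is uniform modulo $qR_j$. The band is invariant under shifts by $2qr$ in coordinate $i$ and under all shifts in the other coordinate. So $p+mR_ju$ is uniform on $X$, and the sum in $\xi_{s,u}(p)$ has mean $2rP_s(u,R_j)$.

If we also average over $z$, then $p$ itself is uniform on $X$. The subtracted term then has mean $2rP_t(u,2r)\ge2rP_t(u,R_{j-1})$. For the plain child $s$ of $t$ we have $P_s(u,R_j)\ge P_t(u,R_{j-1})$. Summing over all sheets of level $j$ gives

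$$0\le\sum_{s\text{ marked, level }j}\omega_s\bar\xi_{s,u}\le P^j(u,R_j)-P^{j-1}(u,R_{j-1}).$$

These inequalities telescope to (i). They also show $P^j(u,R_j)\le P(u)$. The plain children alone contribute $\frac12P^{j-1}(u,R_j)$ to $P^j(u,R_j)$, which proves (ii). □

Let $\mu_t(p,r):=\min_{u\in Q}\sigma_t(p-ru,p+ru)$, and let $\bar\mu_t(r)$ be its mean over $p\in X$.

**Lemma 4.3** *We have*

$$\sum_{j=1}^N\ \sum_{t\text{ of level }j-1}\ \sum_{r\in\mathcal R_j}\frac{A\omega_t}{2Mq}\cdot\frac{\bar\mu_t(r)}r\le3Y .$$

**Proof.** Let $\beta_t(u,r)$ be the mean over $p$ of $\min\{\sigma_t(p,p-ru),\sigma_t(p,p+ru)\}$. Apply Lemma 3.3 to the pseudometric $(x,x')\mapsto\sigma_t(p+rx,p+rx')$, taking for $\beta$ the sum of the $5|Q|$ minima in its hypothesis. Averaging over $p$ yields

$$\frac{\bar\mu_t(r)}r\le\frac2q\sum_{i=1}^2P_t(qe_i,2r/q)+20\sum_{u\in Q}\frac{\beta_t(u,r)}r. \tag{6}$$

Since $R_j$ divides $2r/q$, we have $P_t(qe_i,2r/q)\le P_t(qe_i,R_j)$. By Lemma 4.2(ii) and $N\le q^3$, the first term of (6) contributes at most

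$$\frac{2NA}{q^2}\sum_iP(qe_i)\le2A\sum_iqP(qe_i)\le2Y.$$

For the second term, define $\Phi_t(u,r)$ like $P_t(u,r)$, with $\varphi\circ\sigma_t$ in place of $\sigma_t$. Lemma 3.1 gives $\beta_t(u,r)/r\le2\Phi_t(u,r)-2\Phi_t(u,2r)$. Hence

$$\sum_{r\in\mathcal R_j}\frac{\beta_t(u,r)}r\le2\Phi_t(u,qR_j)\le2\kappa P_t(u,R_j).$$

By Lemma 4.2(ii) and the choice of $M$, the second term contributes at most

$$\frac{40\kappa N}{Mq}\,A\sum_uP(u)\le Y. \qquad\square$$

**Proof of Theorem 4.1(i).** We connect $T^j$ in two steps.

First, from each sheet of level $j-1$ follow plain children down to level $N$, and take all sheet edges of the sheet reached. This connects all nodes $t[p]$ with $t$ of level at most $j-1$, including $o$. Indeed, each earlier sheet has a plain copy on level $j-1$, each sheet is connected, and each sheet other than the root shares nodes with its parent.

By (3), all these edges have capacity at least $Nb_j$. Their total length is thus at most $l\cdot y/(Nb_j)$.

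Second, consider a hub of a sheet $s$ with parent $t$. Take the spoke to a uniformly random point $p$ of its core. Continue on a shortest path to $t[p-ru]$, where $u$ attains $\mu_t(p,r)$. This path has length at most

$$\xi_{s,u}(p)+\mu_t(p,r)\le\sum_{v\in Q}\xi_{s,v}(p)+\mu_t(p,r).$$

Now multiply the expected lengths by $b_j$ and sum over all hubs and all $j$.

- The first step contributes at most $l\cdot y$.
- The spokes contribute exactly $Y'$.
- The mean of $\xi_{s,v}$ over the cores of $s$ is at most $q\cdot2r\bar\xi_{s,v}$. By (4) and Lemma 4.2(i), the excesses contribute at most $2A\sum_vP(v)\le2Y$.
- After averaging over $z$, a random core point is uniform on $X$. By (4), the terms $\mu_t$ contribute the sum in Lemma 4.3, which is at most $3Y$.

With (5) we obtain $\sum_jb_j\pi^j(l)\le6\,l\cdot y$. This is (1). □

### 4.4 Consequences and Limits

In the design problem of [BB00], one minimizes $w\cdot y$ over the integer capacities that allow each commodity to be routed on one Steiner tree. For integer $l$, the *strengthened* metric inequality rounds up the left hand side of (1). A *shrunken problem* is obtained by contracting the classes of a partition of $V$.

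**Corollary 4.4** *For all $N$, $L$ and $p$ there are a design instance with $N$ commodities and an integer vector $y$ such that*

*(i) $y$ satisfies all strengthened metric inequalities with coefficients in $\{0,\dots,L\}$,*

*(ii) $y$ allows a fractional packing in every shrunken problem with at most $p$ nodes, and*

*(iii) every feasible design costs at least $N^{1/3}/2112$ times as much as $y$.*

**Proof.** In a shrunken problem we may give parallel edges the same length, so lengths are vectors indexed by the edges of a complete graph on at most $p$ nodes. The hyperplanes $l(S)=l(S')$, for all edge sets $S,S'$, cut the non-negative orthant into finitely many rational cones. Each $\pi^k$ is linear on each cone. It thus suffices to check (1) on integer generators of these cones, and their entries are bounded by a number $L(p)$. Extended by zeros, they are $L(p)$-bounded lengths on the original complete graph, with the same values $\pi^k$.

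Apply Theorem 4.1 with $\max\{L,L(p)\}$ and costs $w$. This gives (ii). Part (i) holds because $l\cdot y$ is an integer. Part (iii) holds because every feasible design satisfies (1) for $l=w$. □

In both of our examples, the violated inequality is certified by disjoint balls around the terminals. For large $L$, certificates of this kind cannot give an exponent above $1/2$.

**Proposition 4.5** *Let $y$ satisfy all $L$-bounded inequalities for $L=(2N+1)2^N$. Let $w$ be positive lengths. Let $\rho^k_u\ge0$, $u\in T^k$, be radii such that distinct $u,v\in T^k$ have $w$-distance at least $\rho^k_u+\rho^k_v$. Then*

$$\sum_kd^k\sum_{u\in T^k}\rho^k_u\le\sqrt N\;w\cdot y.$$

**Proof.** Regard the edges as segments of length $w_e$. The function $f_k(x):=\sum_u\max\{0,\rho_u^k-\operatorname{dist}(x,u)\}$ is 1-Lipschitz and has at most two breakpoints on an edge. For $\varepsilon\in\{\pm1\}^N$ let $F_\varepsilon:=\sum_k\varepsilon_kf_k$.

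Let $l^\theta_e$ count the pairs $(\varepsilon,x)$ with $x\in e$ and $F_\varepsilon(x)=\theta$. For almost all $\theta$, the vector $l^\theta$ is $L$-bounded. By the Cauchy–Schwarz inequality,

$$\int l^\theta_e\,d\theta=\sum_\varepsilon\int_e|F_\varepsilon'|\le2^N\sqrt N\,w_e.$$

Fix $k$, a terminal $u\in T^k$, and the signs in $F:=\sum_{i\ne k}\varepsilon_if_i$. Suppose $|F(u)-\theta|<\rho_u^k$. Then the two functions $F\pm f_k-\theta$ have opposite signs at $u$, and they agree on the boundary of the ball around $u$. So one of them vanishes on every path from $u$ to that boundary, and for almost all $\theta$ it does so inside the ball.

The open balls are disjoint, so $\int\pi^k(l^\theta)\,d\theta\ge2^{N-1}\sum_u2\rho^k_u$. Integrating (1) over $\theta$ proves the claim. □

## 5 Cut-Set Inequalities for Comparable Demands

In this section we show that a large gap requires a large value of $D:=\sum_kd^k/\min_kd^k$.

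**Theorem 5.1** *If $y\in\mathbb R^E_+$ satisfies the cut condition (2), then $\alpha(y)=O(\log 2D)$.*

By Proposition 3.2 with $L=1$, this order is best possible, even if all graph-partition inequalities are added.

Fix lengths $l$ with distance $\operatorname{dist}$. We have to show that $\sum_kd^k\pi^k(l)=O(\log 2D)\;l\cdot y$. By continuity and scaling we may assume that all $l_e>1$ and that $\min_kd^k=1$.

### 5.1 Reduction to a Common Root

We use the following form of the tree embedding theorem [FRT04, GNR10, EGK+14]. For every $U\subseteq V$ there is a random map from $V$ into a random weighted tree with two properties. It never decreases distances within $U$, and it increases each distance within $V$ by a factor $O(\log 2|U|)$ in expectation.

Choose one terminal of each commodity, and contract the chosen terminals to a single node $o$. The cut condition is preserved. A Steiner tree for commodity $k$ in the contracted graph is a forest in $G$. At most $N$ of its components, counting isolated nodes, meet $T^k$. Let $U^k$ contain one terminal of $T^k$ from each of them. It remains to connect $U^k$.

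Apply the embedding to $U:=\bigcup_kU^k$, which has at most $N^2$ nodes. Sum (2) over the cuts given by the tree edges, weighted by their lengths. This bounds the expected demand-weighted length of the subtrees spanned by the sets $U^k$ by $O(\log 2N)\;l\cdot y$. A tour around such a subtree connects $U^k$ in $G$ at no more than twice its length.

Since $N\le D$, we may assume from now on that all $T^k$ contain $o$.

### 5.2 Tokens

For $r\in\{1,2,4,\dots\}$, join two terminals of $T^k$ if their distance is at most $r$. From each component that does not contain $o$, choose one terminal $x$. We call $(k,x,r)$ a *token* with location $x$, scale $r$, demand $d^k$ and value $d^kr$.

Tokens with the same commodity and scale $r$ are more than $r$ away from each other and from $o$. The length of a minimum spanning tree is the integral, over all thresholds, of the number of components minus one. So $\sum_kd^k\pi^k(l)$ is at most twice the total value of the tokens.

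Let

$$m(z,r):=\sum\{d^k\mid\operatorname{dist}(z,T^k)\le r\},\qquad g(z,r):=\ln\frac{1+m(z,r)}{1+m(z,r/256)} .$$

For each node $z$, the sum of $g(z,r)$ over all scales is at most $8\ln(1+D)$.

A token $(k,x,r)$ is *steady* if some node $z$ within $r/10$ of $x$ satisfies $m(z,r)\le2m(z,r/256)$. If the token is not steady, then $g(z,r)\ge\ln\frac32$ for all $z$ within $r/10$ of $x$.

**Lemma 5.2** *The tokens that are not steady have total value $O(\log 2D)\;l\cdot y$.*

**Proof.** Fix $r$, and consider only the non-steady tokens of scale $r$. It suffices to bound their total demand by a constant times

$$\frac1r\sum_{(u,v)}y_{uv}\,l_{uv}\,g(u,r), \tag{7}$$

where each edge is taken in both orientations.

For a token at $x$, let $\tau(x)$ be the total demand of the tokens within $r/6$ of $x$. Call the token *light* if it has a witness $z$ within $r/20$ of $x$ such that $m(z,r/256)\ge\tau(x)$. Otherwise call it *heavy*.

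*Light tokens.* Choose a maximal set $Z$ of witnesses that are pairwise more than $r/20$ apart, and fix for each a token that it witnesses. Every light token is within $3r/20<r/6$ of one of these tokens. So the light tokens have total demand at most $\sum_{z\in Z}m(z,r/256)$.

Take the balls around $Z$ with a common radius, uniform in $[r/80,r/40]$. They are disjoint and avoid $o$. By (2), their total cut capacity is at least the last sum. For an edge $uv$, the probability that a ball contains $u$ but not $v$ is at most $80\,l_{uv}/r$. It is zero unless $g(u,r)\ge\ln\frac32$. This gives the bound (7).

*Heavy tokens.* We use a weighted form of the random partition of [CKR04]. Give the tokens independent exponential clocks whose rates are their demands. Choose $\rho\in[r/4,r/3]$ and $\rho'\in[0,r/20]$ uniformly and independently. Let $U$ be the set of nodes within $\rho'$ of a heavy token. Assign each node of $U$ to the earliest token within distance $\rho$.

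The resulting classes avoid $o$ and cover all heavy tokens. Each class has diameter less than $r$, so it contains at most one token of each commodity. By (2), the heavy tokens have total demand at most the total cut capacity of the classes.

Consider an edge $uv$ with $u$ within $r/20$ of a heavy token at $x$. We claim that the probability that $u$ lies in a class not containing $v$ is $O(l_{uv}g(u,r)/r)$. This is clear if $l_{uv}\ge r/30$, so assume $l_{uv}<r/30$. The event $u\in U$, $v\notin U$ has probability at most $20\,l_{uv}/r$.

If $u$ and $v$ lie in different classes, then the earliest token within $\rho$ of $\{u,v\}$ reaches only one of them. Sort the tokens by their distance from $\{u,v\}$. Let $a_i$ be their demands and $S_i:=a_1+\dots+a_i$. Token $i$ plays this role with probability at most $(12\,l_{uv}/r)\,a_i/S_i$, and only if its distance lies in $(13r/60,\,r/3]$.

Such tokens come after all those counted in $\tau(x)$. They also satisfy $S_i\le m(u,r)$, since the tokens within $r/2$ of $u$ belong to distinct commodities. Because $x$ is heavy, $\tau(x)\ge\max\{1,m(u,r/256)\}$. Summing over these tokens gives

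$$\sum_i\frac{a_i}{S_i}\le\ln\frac{m(u,r)}{\tau(x)}\le g(u,r)+\ln2=O(g(u,r)).$$

This proves the claim and the bound (7). □

### 5.3 Steady Tokens

For each steady token fix a witness $z$ as in the definition. Its *level* is $\lfloor\log_2m(z,r/256)\rfloor$, an integer between 0 and $\log_2D$. The next lemma, together with Lemma 5.2, proves Theorem 5.1.

**Lemma 5.3** *The steady tokens of one level $\lambda$ have total value $O(l\cdot y)$.*

**Proof.** We select centres greedily, as in [MP03]. Scan the tokens by increasing scale $r$. Accept a witness $z$ as a centre with radius $s_z:=r/256$ if it is more than $6s_z$ away from all earlier centres. Every centre $z$ is then more than $6s_z$ away from all other centres and from $o$. Assign to each token a centre within $6r/256$ of its witness, and hence within $r/8$ of its location.

Let $C$ consist of the centres and $o$, and let $\ell$ be the length of a minimum spanning tree of $C$. We first show that

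$$2^\lambda\ell\le6\;l\cdot y. \tag{8}$$

For $t>0$, join points of $C$ at distance at most $t$. For each component $K$ without $o$, let $W_K$ be the set of nodes within $t/2$ of $K$. These sets are disjoint and avoid $o$.

By (2) we have $y(\delta(W_K))\ge2^\lambda$, unless $K=\{z\}$ and $t<2s_z$. This exception covers at most a third of the values of $t$ for which $\{z\}$ is a component. If $u\in W_K$ and $v\notin W_K$ for an edge $uv$, then $\operatorname{dist}(u,C)\le t/2<\operatorname{dist}(u,C)+l_{uv}$. Integrating over $t$ gives $\frac23\,2^\lambda\ell\le4\;l\cdot y$, which is (8).

Now lay out $C$ on the real line along a Hamiltonian path of length at most $2\ell$. No distance decreases. Give each token the coordinate of its centre, and the interval of radius $r/8$ around this coordinate. Since $\ell\ge7r/8$, all intervals lie in a segment of length $3\ell$. Let $I_k$ be the union of the intervals of commodity $k$.

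Consider a point of the line. Among the tokens whose intervals contain it, take one of largest scale $r$, with witness $z$. All these tokens are located within $r/8+r/4+6r/256<r$ of $z$. So their commodities have total demand at most $m(z,r)<2^{\lambda+2}$. With (8) we get

$$\sum_kd^k|I_k|\le2^{\lambda+2}\cdot3\ell=O(l\cdot y).$$

It remains to show that the scales of the tokens of commodity $k$ in a component $J$ of $I_k$ sum to $O(|J|)$. Consider two consecutive tokens of the same scale $r$ in $J$. Starting with the first and ending with the second, list by coordinate the tokens of commodity $k$ and scale at most $r$ between them.

The two ends lie in different components of $T^k$ at threshold $r$. So two consecutive tokens of the list are more than $r$ apart, and their coordinates differ by more than $3r/4$. Let $a$ be the smaller of these two coordinates. Charge the first token of scale $r$ to the interval $(a+3r/8,\;a+3r/4)\subseteq J$.

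The charged intervals are disjoint. For equal scales this is clear. For a smaller scale $r'$, the corresponding coordinate $a'$ belongs to a token of scale at most $r$. So either $a'>a+3r/4$, or $a'\le a$ and $a'+3r'/4\le a+3r/8$.

Hence the charged tokens have total scale at most $\frac83|J|$. Only the last token of each scale is uncharged. The scales of these tokens sum to less than twice the largest one, which is at most $4|J|$. The total is at most $11|J|$. □

The cut condition is necessary even if nodes may encode the messages they forward [BH25, Lemma 3.1]. Theorem 5.1 therefore has the following consequence.

**Corollary 5.4** *In an undirected network, coding increases the concurrent throughput of multicast commodities over fractional Steiner tree packing by a factor $O(\log2D)$. For $N\ge2$ commodities with equal demands this is $O(\log N)$, which matches the lower bound of [BH25].*

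In conclusion, cuts describe multicast capacities as well as they describe unicast capacities in the worst case, provided the demands are within a factor polynomial in $N$ of each other. For unrestricted demands, every bound on the coefficients leaves a loss of $\Omega(N^{1/3})$. The exact order of $\lim_{L\to\infty}\operatorname{gap}(N,L)$ remains open. We have shown that it lies between $N^{1/3}$ and $N$.
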